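# FULL STABILITY VIA A RAYLEIGH PRINCIPLE ON THE SUBGRADIENT GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second-order characterizations of Lipschitzian and Hölderian full stability obtained by Mordukhovich, Nghia and Rockafellar, with the same relationships between the moduli. The setting is also theirs: finite-dimensional, lower semicontinuous, parametrically continuously prox-regular functions satisfying the basic constraint qualification. A single minimization over the subgradient graph shows that the best constant of uniform quadratic growth, when finite, is an approximate eigenvalue of the generalized Hessian. All the sufficient coderivative conditions follow from this fact. As an application, we rederive the equivalence between strong regularity at a local minimizer and nondegenerate full stability for $\mathcal C^2$-smooth programs under the Robinson constraint qualification and pointed $\mathcal C^2$-reducibility.

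**Key words:** full stability; variational analysis; generalized Hessian; quadratic growth; strong regularity

**MSC subject classification:** 49J53, 49J52, 90C31

## 1 Introduction

A local minimizer is *fully stable* if it remains locally unique and moves in a Lipschitzian way when the objective is both tilted and perturbed by a parameter. Levy, Poliquin and Rockafellar [9] introduced this property as an extension of *tilt stability* [14]. For parametrically continuously prox-regular functions satisfying the basic constraint qualification, they characterized it by a coderivative of the partial subgradient mapping.

Under the same assumptions, Mordukhovich, Nghia and Rockafellar [12, Theorem 4.4] found a simpler proof and a *quantitative* form of this characterization. We call their result the *main theorem*. It rests on their characterizations of Hölderian full stability; see also [5] for tilt stability and [10, 11] for infinite dimensions and variational systems.

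The difficult part is to pass from positivity of the coderivative to uniform quadratic growth. In [12] one adds a large quadratic to the objective and solves the shifted problem. A mean value inequality then improves the Lipschitz constant of its solution, the improvement is converted back into growth, and the quadratic is removed. The positive-definiteness criterion requires two rounds of this procedure. Later work without the basic parameter uses Moreau envelopes [8], subspace containing derivatives [7], or strict second-order derivatives [16]. Benko and Rockafellar [1] treat full stability by different criteria, based on variational sufficiency.

We replace this step by an analogue of the proof that the minimum of a Rayleigh quotient is an eigenvalue. Just below the best growth constant, the gap in the growth inequality is nonnegative and somewhere almost zero. We minimize this gap over the *base point and its subgradient*, keeping the test point fixed. The first-order condition is then an approximate eigenvalue equation for the generalized Hessian (Lemma 3.2). No shifted objective, Moreau envelope, or improvement of moduli is needed for the main theorem, and its quantitative and qualitative parts follow together. Beyond elementary facts, the proof uses only two textbook first-order results, stated in Section 2.

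The quadratic penalty in Lemma 3.2 is the familiar device behind the variational principles of [3, 6]. Without the parameter, the best growth constant is the modulus of convexity of Gfrerer [7] and Rockafellar [16], who give second-order formulas for it. Our contribution is the direct argument on the subgradient graph, which we have not found elsewhere. The supporting arguments adapted from earlier work are credited where they occur and proved in full.

Section 2 fixes the setting. Section 3 proves the Rayleigh principle and the Hölderian characterizations, and Section 4 proves the main theorem. Section 5, which is not needed for that proof, recovers the strong regularity theorem [12, Theorem 5.6]. All norms are Euclidean, $\mathbb B_\eta$ is the closed ball of radius $\eta$ about the origin, and $A^*$ is the adjoint of $A$.

## 2 Preliminaries from Variational Analysis

As in [17], $\widehat N_\Omega$ and $N_\Omega$ denote the regular and limiting normal cones, and $\partial$ and $\partial^\infty$ the limiting and singular subdifferentials. The limiting coderivative of a mapping $F$ is defined by
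$$z\in D^*F(a,b)(w)\iff(z,-w)\in N_{\operatorname{gph}F}(a,b),$$
and the regular coderivative $\widehat D^*F$ is defined likewise with $\widehat N$. We use the following two results.

**(T1)** *Mordukhovich criterion* [17, Theorem 9.40]. Let $\operatorname{gph}F$ be locally closed at $(\bar a,\bar b)\in\operatorname{gph}F$. Then $D^*F(\bar a,\bar b)(0)=\{0\}$ if and only if $F$ is *Lipschitz-like* there. The latter means that, for some $c>0$ and some neighborhood $W$ of $\bar b$, we have $F(a)\cap W\subset F(a')+c\|a-a'\|\mathbb B_1$ for all $a,a'$ near $\bar a$.

**(T2)** *Normals to sections.* Let $\Omega$ be locally closed at $(y,p)\in\Omega$, and let $\xi$ be a regular normal at $y$ to $\{y'\mid(y',p)\in\Omega\}$. Then $(\lambda\xi,q)\in N_\Omega(y,p)$ for some $\lambda\ge0$ and $q$ with $\lambda+\|q\|=1$. This is [17, Corollary 10.11] for the indicator function $\delta_\Omega$, with $\lambda=0$ when the qualification condition there fails.

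Let $f\colon\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$ be lower semicontinuous (l.s.c.). Put $f_p:=f(\cdot,p)$ and $\partial_xf(x,p):=\partial f_p(x)$, and fix $(\bar x,\bar p,\bar v)\in\Gamma:=\operatorname{gph}\partial_xf$. The assumptions of [12], in force through Section 4, are the following.

**(H1)** *Basic constraint qualification:* $(0,q)\in\partial^\infty f(\bar x,\bar p)$ implies $q=0$.

**(H2)** *Parametric continuous prox-regularity:* $f(u,p)\to f(\bar x,\bar p)$ as $(u,p,v)\to(\bar x,\bar p,\bar v)$ in $\Gamma$, and there is $r>0$ such that
$$f_p(x)\ge f_p(u)+\langle v,x-u\rangle-\tfrac r2\|x-u\|^2$$
for all $x$ near $\bar x$ and all $(u,p,v)\in\Gamma$ near $(\bar x,\bar p,\bar v)$.

The usual restriction $f(u,p)\le f(\bar x,\bar p)+\varepsilon$ is redundant here because of the first part of (H2). For $\gamma>0$ define
$$m_\gamma(v,p):=\inf_{\|x-\bar x\|\le\gamma}\{f_p(x)-\langle v,x\rangle\},\qquad M_\gamma(v,p):=\operatorname*{argmin}_{\|x-\bar x\|\le\gamma}\{f_p(x)-\langle v,x\rangle\},$$
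and let $S(v,p):=\{x\mid v\in\partial f_p(x)\}$.

Replacing $f$ by $f(\bar x+x,\bar p+p)-\langle\bar v,x\rangle-f(\bar x,\bar p)$, we assume through Section 4 that
$$(\bar x,\bar p,\bar v)=(0,0,0)\quad\text{and}\quad f(0,0)=0.$$

For $\sigma\in\mathbb R$, the *uniform second-order growth condition* $(G_\sigma)$ requires that, for some $\eta>0$,
$$f_p(x)\ge f_p(u)+\langle v,x-u\rangle+\tfrac\sigma2\|x-u\|^2\quad\text{for all }x\in\mathbb B_\eta,\ (u,p,v)\in\Gamma\cap\mathbb B_\eta.\tag{2.1}$$
Thus (H2) includes $(G_{-r})$. Adding two instances of (2.1) gives
$$\langle v'-v,u'-u\rangle\ge\sigma\|u'-u\|^2\quad\text{for all }(u,p,v),(u',p,v')\in\Gamma\cap\mathbb B_\eta.\tag{2.2}$$

The following routine facts go back to [9, Propositions 3.1, 3.2 and 3.5].

**Lemma 2.1 (consequences of the standing assumptions).** *Let* (H1) *and* (H2) *hold.*

**(i)** *There are $c,\varepsilon>0$ such that, whenever $x,p,p'\in\mathbb B_\varepsilon$ and $f(x,p)\le\varepsilon$, some $x'$ satisfies $\|x'-x\|\le c\|p'-p\|$ and $f(x',p')\le f(x,p)+c\|p'-p\|$.*

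**(ii)** *The set $\Gamma\cap\mathbb B_\eta$ is compact for all small $\eta>0$.*

**(iii)** *If $M_\gamma(0,0)=\{0\}$, then near the origin $m_\gamma$ is Lipschitz continuous and $\emptyset\ne M_\gamma(v,p)\subset S(v,p)$. Moreover, the sets $M_\gamma(v,p)$ shrink to $\{0\}$ as $(v,p)\to0$.*

**Proof.** (i) Singular subgradients are the horizontal normals to the epigraph [17, Theorem 8.9]. Hence (H1) and (T1) show that $p\mapsto\operatorname{epi}f_p$ is Lipschitz-like at the origin. Apply this property to the point $(x,f(x,p))$, which by lower semicontinuity is close to the origin when $\varepsilon$ is small.

(ii) By (H2), for small $\eta<\varepsilon$ we have $f(u,p)\le\varepsilon/2$ on $\Gamma\cap\mathbb B_\eta$, and $(G_{-r})$ holds with radius $2\eta$. Let $(u_k,p_k,v_k)\in\Gamma\cap\mathbb B_\eta$ converge to $(u,p,v)$, so that $f(u,p)\le\varepsilon/2$. If $x$ is near $u$ and $f(x,p)\le\varepsilon$, then (i) gives $x_k\to x$ with $\limsup f(x_k,p_k)\le f(x,p)$. Passing to the limit in (2.1) yields
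$$f_p(x)\ge f_p(u)+\langle v,x-u\rangle-\tfrac r2\|x-u\|^2.$$
For $x$ near $u$ with $f(x,p)>\varepsilon$ this inequality is trivial. Thus $v\in\partial f_p(u)$.

(iii) Assertion (i) at $(x,p)=(0,0)$ gives $\limsup_{(v,p)\to0}m_\gamma(v,p)\le0$. So for small $(v,p)$ the infimum is finite and attained. Any cluster point $x$ of minimizers as $(v,p)\to0$ has $f(x,0)\le0$, and hence $x=0$. The minimizers therefore tend to $0$, and they belong to $S(v,p)$ by the Fermat rule.

Now let $v,p,p'$ be small and $u\in M_\gamma(v,p)$. Then $f(u,p)=m_\gamma(v,p)+\langle v,u\rangle\le\varepsilon$, so (i) gives $x'\in\mathbb B_\gamma$ with
$$\|x'-u\|\le c\|p'-p\|,\qquad f(x',p')-\langle v,x'\rangle\le m_\gamma(v,p)+2c\|p'-p\|.\tag{2.3}$$
By symmetry in $p$ and $p'$, the function $m_\gamma$ is $2c$-Lipschitz in $p$ near the origin. By its definition it is $\gamma$-Lipschitz in $v$ on all of $\mathbb R^n$. △

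## 3 A Rayleigh Principle and Hölderian Full Stability

We first recall the two stability notions from [9, 10, 12].

**Definition 3.1 (full stability).** The point $\bar x$ is a *Hölderian fully stable* local minimizer with modulus pair $(\kappa,\ell)$, where $\kappa,\ell>0$, if for some $\gamma>0$ the mapping $M_\gamma$ is single-valued near $(\bar v,\bar p)$, has $M_\gamma(\bar v,\bar p)=\bar x$, and satisfies there
$$\|M_\gamma(v,p)-M_\gamma(v',p')\|\le\kappa\|v-v'\|+\ell\|p-p'\|^{\alpha}\tag{3.1}$$
with $\alpha=\frac12$. It is *Lipschitzian fully stable* if the same holds with $\alpha=1$ and $m_\gamma$ is Lipschitz continuous near $(\bar v,\bar p)$.

We say "with modulus $\kappa$" when this holds for some $\ell>0$. By Lemma 2.1(iii), the requirement on $m_\gamma$ is automatic.

Consider the best growth constant
$$\bar\sigma:=\sup\{\sigma\in\mathbb R\mid(G_\sigma)\text{ holds}\}\in[-r,\infty].$$
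Clearly $(G_\sigma)$ holds for every $\sigma<\bar\sigma$. For a $\mathcal C^2$ function, $\bar\sigma$ is the least eigenvalue of $\nabla^2_{xx}f(0,0)$. The next lemma extends this fact and is the key step of the paper.

**Lemma 3.2 (Rayleigh principle).** *Let* (H1) *and* (H2) *hold, and let $\bar\sigma<\infty$. Then there are a unit vector $\bar w$, points $(u_k,p_k,v_k)\to0$ in $\Gamma$, and vectors $z_k\in\widehat D^*\partial f_{p_k}(u_k,v_k)(w_k)$ such that*
$$w_k\to\bar w\quad\text{and}\quad z_k\to\bar\sigma\bar w.$$

**Proof.** Fix $\varepsilon\in(0,1)$ and put $s:=\bar\sigma-\varepsilon^2$. Choose $\eta\in(0,\varepsilon)$ such that $\Gamma\cap\mathbb B_\eta$ is compact and (2.1) holds with $\sigma=s$. Since $(G_{s+2\varepsilon^2})$ fails, there are $x\in\mathbb B_{\eta/4}$ and $(u_0,p,v_0)\in\Gamma\cap\mathbb B_{\eta/4}$ for which the gap
$$E(u,v):=f_p(x)-f_p(u)-\langle v,x-u\rangle-\tfrac s2\|x-u\|^2$$
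satisfies $E(u_0,v_0)<\varepsilon^2\rho^2$, where $\rho:=\|u_0-x\|\le\eta/2$. Keep $x$ and $p$ fixed. By (2.1), $E\ge0$ on the compact set
$$C:=\{(u,v)\mid(u,p,v)\in\Gamma\cap\mathbb B_\eta\}.$$
In particular, $\rho>0$.

For $(u,v),(u',v')\in C$, applying (2.1) at each of the two points gives
$$\tfrac s2\|u'-u\|^2\le f_p(u')-f_p(u)-\langle v,u'-u\rangle\le\langle v'-v,u'-u\rangle-\tfrac s2\|u'-u\|^2.$$
The middle expression is thus of second order. Consequently $E$ is differentiable along $C$:
$$E(u',v')-E(u,v)=-s\langle u-x,u'-u\rangle+\langle u-x,v'-v\rangle+O\big(\|u'-u\|^2+\|v'-v\|^2\big).\tag{3.2}$$

In particular, $E$ is continuous on $C$. Let $(u,v)$ minimize $E+\|\cdot-(u_0,v_0)\|^2$ over $C$. Comparison with $(u_0,v_0)$ gives $\|(u,v)-(u_0,v_0)\|<\varepsilon\rho$. Hence $\|(u,p,v)\|<\eta$, and $C$ agrees with $\operatorname{gph}\partial f_p$ near $(u,v)$. By (3.2), the first-order condition for this minimum is $(z,-w)\in\widehat N_{\operatorname{gph}\partial f_p}(u,v)$, where
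$$z:=\frac{s(u-x)-2(u-u_0)}{\rho},\qquad w:=\frac{(u-x)+2(v-v_0)}{\rho}.$$
The unit vector $e:=(u_0-x)/\rho$ satisfies $\|w-e\|\le3\varepsilon$ and $\|z-se\|\le(|s|+2)\varepsilon$. It remains to let $\varepsilon\downarrow0$ along a sequence for which $e$ converges. △

The next theorem combines Theorems 3.4 and 3.7 of [12]. The single-valued localization of $S$ mentioned in the first of them is automatic from (2.2). Our proof of (i)⇒(ii) shortens the conjugacy and resolvent argument of [9, 12, 14], and the test direction in (i)⇒(iii) is taken from [12].

**Theorem 3.3 (characterizations of Hölderian full stability).** *Under* (H1) *and* (H2)*, the following are equivalent for each $\kappa>0$:*

**(i)** *The point $\bar x$ is a Hölderian fully stable local minimizer with modulus $\kappa$.*

**(ii)** *The growth condition $(G_{1/\kappa})$ holds.*

**(iii)** *For all $(u,p,v)\in\Gamma$ near $(\bar x,\bar p,\bar v)$ we have*
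$$\langle z,w\rangle\ge\kappa^{-1}\|w\|^2\quad\text{whenever }z\in\widehat D^*\partial f_p(u,v)(w).$$

*In this case, for any $\gamma$ as in Definition* 3.1*, the graphs of $M_\gamma$ and $S$ agree near $(\bar v,\bar p,\bar x)$.*

**Proof.** We write $M=M_\gamma$ and $m=m_\gamma$.

**(i)⇒(ii).** Let $V$ be a small open ball about $0$, and let $p$ be small. The definition of $m$ gives
$$m(y,p)\le m(v,p)-\langle y-v,M(v,p)\rangle\quad\text{for }v\in V,\ y\in\mathbb R^n.\tag{3.3}$$
Exchanging $v$ and $y$ in $V$ and using the continuity of $M$, we get $\nabla_vm=-M$ on $V$. This gradient is $\kappa$-Lipschitz in $v$, so
$$m(y,p)\ge m(v,p)-\langle y-v,M(v,p)\rangle-\tfrac\kappa2\|y-v\|^2\quad\text{for }v,y\in V.\tag{3.4}$$

We claim that $u=M(v,p)$ for all small $(u,p,v)\in\Gamma$. Fix $s>r$, and let $y$ maximize
$$m(y,p)+\langle y,u\rangle-\tfrac1{2s}\|y-v\|^2$$
over $\mathbb R^n$. A maximizer exists because $m(\cdot,p)$ is Lipschitz. Comparing it with $v$ and using (3.3) gives $\|y-v\|\le2s\|u-M(v,p)\|$. Thus $y$ and $u':=M(y,p)$ tend to $0$ with $(u,p,v)$, and $(u',p,y)\in\Gamma$ by Lemma 2.1(iii). Stationarity at $y$ reads $y-v=-s(u'-u)$. By (2.2) with $\sigma=-r$,
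$$-s\|u'-u\|^2=\langle y-v,u'-u\rangle\ge-r\|u'-u\|^2.$$
Hence $u'=u$ and $y=v$, which proves the claim. Together with Lemma 2.1(iii), this also proves the last assertion of the theorem.

Now take small $x$ and small $(u,p,v)\in\Gamma$, and put $y:=v+\kappa^{-1}(x-u)\in V$. Since $m(v,p)=f_p(u)-\langle v,u\rangle$, inequality (3.4) gives
$$f_p(x)\ge m(y,p)+\langle y,x\rangle\ge f_p(u)+\langle y,x-u\rangle-\tfrac\kappa2\|y-v\|^2=f_p(u)+\langle v,x-u\rangle+\tfrac1{2\kappa}\|x-u\|^2.$$

**(ii)⇒(i).** Take $\gamma:=\eta$ from (2.1). Growth at the origin gives $M(0,0)=\{0\}$, so Lemma 2.1(iii) applies. By (2.2), near the origin $M$ is single-valued and $\kappa$-Lipschitz in $v$. Let $u=M(v,p)$ and $u'=M(v,p')$, and take $x'$ from (2.3). Growth at $(u',p',v)$ and the $2c$-Lipschitz continuity of $m(v,\cdot)$ give
$$\tfrac1{2\kappa}\|x'-u'\|^2\le f(x',p')-\langle v,x'\rangle-m(v,p')\le4c\|p-p'\|.$$
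Thus $\|u-u'\|\le(c+\sqrt{8c\kappa})\|p-p'\|^{1/2}$ for small $v,p,p'$, and (3.1) follows.

**(i)⇒(iii).** Let $z\in\widehat D^*\partial f_p(u,v)(w)$ with $(u,p,v)\in\Gamma$ small, so that $u=M(v,p)$. Put $b:=z-2\kappa^{-1}w$, and let $a$ be a cluster point of the bounded quotients $(M(v+tb,p)-u)/t$ as $t\downarrow0$. The definition of a regular normal gives $\langle z,a\rangle\le\langle w,b\rangle$, while (ii) and (2.2) give $\langle b,a\rangle\ge\kappa^{-1}\|a\|^2$. Therefore
$$\langle z,w\rangle-\tfrac2\kappa\|w\|^2=\langle w,b\rangle\ge\langle z,a\rangle\ge\tfrac1\kappa\|a\|^2+\tfrac2\kappa\langle w,a\rangle\ge-\tfrac1\kappa\|w\|^2.$$

**(iii)⇒(i).** This implication is not needed for the main theorem. Lemma 3.2 and (iii) give $\bar\sigma\ge\kappa^{-1}$. Hence (ii), and so (i), holds with $2\kappa$ in place of $\kappa$.

To recover the modulus $\kappa$, let $p$ be small, and let $M(\cdot,p)$ have derivative $A$ at a point $v$ of a small open ball $V$ about $0$. Since the graphs of $M$ and $S$ agree locally, $z\in\widehat D^*\partial f_p(M(v,p),v)(A^*z)$ for every $z$. By (iii), $\|A^*z\|^2\le\kappa\langle z,A^*z\rangle$, and so $\|A\|\le\kappa$. By Rademacher's theorem, the derivative of the Lipschitz mapping $M(\cdot,p)$ exists and has norm at most $\kappa$ almost everywhere in $V$. Thus $M(\cdot,p)$ is $\kappa$-Lipschitz on $V$, and the triangle inequality gives (3.1). △

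## 4 Characterizations of Lipschitzian Full Stability

Write $\mathcal H:=D^*\partial_xf(\bar x,\bar p,\bar v)$, so that $(z,q)\in\mathcal H(w)$ means $(z,q,-w)\in N_\Gamma(\bar x,\bar p,\bar v)$. The three pointwise conditions of [12] are
$$(0,q)\in\mathcal H(0)\ \Longrightarrow\ q=0,\tag{4.1}$$
$$\langle z,w\rangle\ge\mu\|w\|^2\quad\text{whenever }(z,q)\in\mathcal H(w),\tag{4.2}$$
$$\langle z,w\rangle>0\quad\text{whenever }(z,q)\in\mathcal H(w),\ w\ne0.\tag{4.3}$$

The first of them is exactly what separates the two kinds of full stability, as shown in [12, Theorem 4.1].

**Theorem 4.1 (from Hölderian to Lipschitzian full stability).** *Under* (H1) *and* (H2)*, the conditions of Theorem* 3.3 *imply* (4.2) *with $\mu=\kappa^{-1}$. Moreover, $\bar x$ is a Lipschitzian fully stable local minimizer with modulus $\kappa$ if and only if those conditions hold together with* (4.1).

**Proof.** Lipschitzian full stability implies the Hölderian one with the same $\kappa$ and $\gamma$, so we may assume the latter throughout. If $(z,q,-w)\in\widehat N_\Gamma(u,p,v)$, then freezing $p$ gives $z\in\widehat D^*\partial f_p(u,v)(w)$. Passing to the limit in Theorem 3.3(iii) yields (4.2) with $\mu=\kappa^{-1}$.

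In particular, $(0,q)\in\mathcal H(w)$ forces $w=0$. So (4.1) says that $(0,q,-w)\in N_\Gamma(0)$ only for $(q,w)=0$. The graph of $S$ is $\Gamma$ with permuted coordinates. By (T1) and Lemma 2.1(ii), condition (4.1) is therefore equivalent to $S$ being Lipschitz-like at the origin. Near the origin, $S$ has the same graph as the continuous single-valued mapping $M_\gamma$, so this is equivalent to local Lipschitz continuity of $M_\gamma$. Since $M_\gamma$ is already $\kappa$-Lipschitz in $v$, the latter is (3.1) with $\alpha=1$. △

We can now prove the main theorem [12, Theorem 4.4].

**Theorem 4.2 (pointwise characterization of Lipschitzian full stability).** *Let* (H1) *and* (H2) *hold.*

**(i)** *If $\bar x$ is a Lipschitzian fully stable local minimizer with modulus $\kappa$, then* (4.1) *holds, and* (4.2) *holds with $\mu=\kappa^{-1}$.*

**(ii)** *If* (4.1) *holds and* (4.2) *holds with some $\mu>0$, then $\bar x$ is a Lipschitzian fully stable local minimizer with every modulus $\kappa>\mu^{-1}$.*

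**(iii)** *The point $\bar x$ is a Lipschitzian fully stable local minimizer with some modulus if and only if* (4.1) *and* (4.3) *hold.*

**Proof.** Theorem 4.1 gives (i) and the necessity in (iii). For the rest, assume (4.1). We claim that
$$\bar\sigma<\infty\ \Longrightarrow\ (\bar\sigma\bar w,\bar q)\in\mathcal H(\bar w)\ \text{ for some }\bar q\text{ and some unit vector }\bar w.\tag{4.4}$$
Indeed, (T2) applied to the sequences of Lemma 3.2 gives
$$(\lambda_kz_k,q_k,-\lambda_kw_k)\in N_\Gamma(u_k,p_k,v_k),\qquad\lambda_k\ge0,\quad\lambda_k+\|q_k\|=1.$$
Limits of limiting normals are limiting normals. Along a subsequence we thus get $(\lambda\bar\sigma\bar w,q,-\lambda\bar w)\in N_\Gamma(0)$ with $\lambda+\|q\|=1$. Condition (4.1) excludes $\lambda=0$, and division by $\lambda$ proves (4.4).

By (4.4), condition (4.2) implies $\bar\sigma\ge\mu$, and condition (4.3) implies $\bar\sigma>0$. In either case $(G_{1/\kappa})$ holds for every $\kappa>1/\bar\sigma$, where $1/\infty:=0$. Theorem 4.1 now gives (ii) and the sufficiency in (iii). △

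The proof tests positivity on a single eigenvector. Call $\tau\in\mathbb R$ an *eigenvalue* of $\mathcal H$ if $(\tau w,q)\in\mathcal H(w)$ for some $q$ and some $w\ne0$.

**Corollary 4.3 (eigenvalue test and exact modulus).** *Under* (H1) *and* (H2)*, the point $\bar x$ is a Lipschitzian fully stable local minimizer if and only if* (4.1) *holds and all eigenvalues of $\mathcal H$ are positive. In this case the infimum of the moduli $\kappa$ is the reciprocal of the least eigenvalue, or $0$ if there are no eigenvalues.*

**Proof.** Necessity follows from Theorem 4.2(i), and sufficiency from (4.4) and Theorem 4.1. By Theorem 4.1, the infimum of the moduli is $1/\bar\sigma$. Theorem 4.2(i) then shows that every eigenvalue is at least $\bar\sigma$, and (4.4) shows that $\bar\sigma$ is an eigenvalue if it is finite. △

## 5 Applications to Strong Regularity and Strong Stability

Consider the problem
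$$\text{minimize }\varphi(x,\bar p)\quad\text{subject to}\quad g(x,\bar p)\in\Theta,\tag{5.1}$$
where $\varphi$ and $g$ are $\mathcal C^2$ near $(\bar x,\bar p)$, and $\Theta$ is a closed convex subset of a Euclidean space $Y$. Full stability now refers to $f:=\varphi+\delta_\Theta\circ g$ and $\bar v=0$. Put $L:=\varphi+\langle\lambda,g\rangle$ and $\bar y:=g(\bar x,\bar p)$. Derivatives written without arguments are taken at the reference point.

Let $\bar x$ be *stationary* with multiplier $\bar\lambda$, meaning that $(\bar x,\bar\lambda)$ solves the KKT system
$$\nabla_xL(x,\bar p,\lambda)=0,\qquad\lambda\in N_\Theta(g(x,\bar p)).$$
This pair is *strongly regular* [15] if, for all small $(a,b)$, the system
$$a=\nabla^2_{xx}L\,(x-\bar x)+\nabla_xg^*(\lambda-\bar\lambda),\qquad\lambda\in N_\Theta\big(\bar y+\nabla_xg\,(x-\bar x)+b\big)\tag{5.2}$$
has exactly one solution in a fixed neighborhood of $(\bar x,\bar\lambda)$, and this solution is Lipschitz in $(a,b)$.

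A *$\mathcal C^2$ parameterization* of (5.1) is a $\mathcal C^2$ pair $(\Phi(x,t),G(x,t))$ equal to $(\varphi(x,\bar p),g(x,\bar p))$ at $t=\bar t$. The point $\bar x$ is *Lipschitzian strongly stable* if, for every such pair and all $t$ near $\bar t$, the perturbed problem has exactly one stationary point in a fixed neighborhood of $\bar x$, and this point is Lipschitz in $t$.

The following conditions are those of [2, 12].

**(RCQ)** $0\in\operatorname{int}(\bar y+\nabla_xg\,\mathbb R^n-\Theta)$.

**(A1)** *Pointed reducibility:* near $\bar y$ we have $\Theta=h^{-1}(K)$, where $K\subset\mathbb R^k$ is closed and convex, $h$ is $\mathcal C^2$, $\nabla h(\bar y)$ is surjective, and the tangent cone $T_K(h(\bar y))$ is pointed.

**(A2)** *Nondegeneracy:* $\nabla_xg\,\mathbb R^n+\operatorname{lin}T_\Theta(\bar y)=Y$, where "lin" denotes the largest subspace contained in a cone.

In this section only, we use three further standard results.

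**(F1)** [9, Proposition 2.2], [17, Theorem 10.6]. Under (RCQ), for every $\mathcal C^2$ parameterization the function $F:=\Phi+\delta_\Theta\circ G$ satisfies (H1) and (H2) at $(\bar x,\bar t,0)$, and $\partial_xF=\nabla_x\Phi+\nabla_xG^*N_\Theta(G)$ near $(\bar x,\bar t)$. We set $F=\infty$ outside a small closed ball to make it l.s.c.

**(F2)** [13, Theorem 3.1], with a smooth term added. Let $\psi$ and $H$ be $\mathcal C^2$ with $\nabla_xH$ surjective. Let $\nu\in N_K(H(\bar x,\bar p))$ and $\Lambda:=\psi+\langle\nu,H\rangle$. Then
$$D^*\partial_x(\psi+\delta_K\circ H)(\bar x,\bar p,\nabla_x\Lambda)(w)=\nabla^2\Lambda\,(w,0)+\nabla H^*D^*N_K\big(H(\bar x,\bar p),\nu\big)(\nabla_xH\,w).$$

**(F3)** Robinson's theorem [15], in the form of [4, Section 2B]. Under strong regularity, the KKT system of every $\mathcal C^2$ parameterization has, for $t$ near $\bar t$, a unique solution near $(\bar x,\bar\lambda)$, and it is Lipschitz in $t$. Conversely, this property for the parameterization $(\varphi(x,\bar p)-\langle a,x\rangle,\ g(x,\bar p)+b)$ implies strong regularity.

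We now recover [12, Theorem 5.6]. The passages between (ii), (iii) and (iv) use ideas from [12]. We do not need the characterizations of strong regularity in [2, Theorems 5.24 and 5.35], on which the proof there relies.

**Theorem 5.1 (strong regularity, strong stability, and full stability).** *Let $\bar x$ be a stationary point of* (5.1) *with multiplier $\bar\lambda$, and let* (RCQ) *and* (A1) *hold. The following are equivalent:*

**(i)** *The pair $(\bar x,\bar\lambda)$ is strongly regular, and $\bar x$ is a local minimizer.*

**(ii)** *Condition* (A2) *holds, and $\bar x$ is a Lipschitzian strongly stable local minimizer.*

**(iii)** *Condition* (A2) *holds, and $\bar x$ is a Lipschitzian fully stable local minimizer.*

**(iv)** *Condition* (A2) *holds, and, with $\inf\emptyset:=\infty$,*
$$\langle\nabla^2_{xx}L\,w,w\rangle+\inf\big\{\langle\zeta,\nabla_xg\,w\rangle\ \big|\ \zeta\in D^*N_\Theta(\bar y,\bar\lambda)(\nabla_xg\,w)\big\}>0\quad\text{for all }w\ne0.\tag{5.3}$$

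**Proof.** Put $H:=h\circ g$. By (A1), $N_\Theta(y)=\nabla h(y)^*N_K(h(y))$ for $y\in\Theta$ near $\bar y$, and $N_K(h(\bar y))$ spans $\mathbb R^k$. Hence
$$Z:=(\operatorname{lin}T_\Theta(\bar y))^\perp=N_\Theta(\bar y)-N_\Theta(\bar y)=\nabla h(\bar y)^*\mathbb R^k.$$
So (A2) means that $\nabla_xg^*$ is injective on $Z$, or equivalently that $\nabla_xH$ is surjective.

**(i)⇔(ii).** Let $\lambda_1,\lambda_2\in N_\Theta(\bar y)$ satisfy $\nabla_xg^*\lambda_1=\nabla_xg^*\lambda_2$. For $\tau>0$, both pairs $(\bar x,\bar\lambda+\tau\lambda_i)$ solve (5.2) with $(a,b)=(\tau\nabla_xg^*\lambda_1,0)$. Strong regularity forces $\lambda_1=\lambda_2$, so (i) implies (A2).

Now assume (A2) and take any $\mathcal C^2$ parameterization. Near $(\bar x,\bar t)$ the matrix $B:=\nabla_x(h\circ G)(x,t)$ is surjective, so a stationary point $x$ has the unique multiplier
$$\lambda=-\nabla h(G(x,t))^*(BB^*)^{-1}B\,\nabla_x\Phi(x,t).$$
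This is a $\mathcal C^1$ function of $(x,t)$. Thus stationary points exist, are locally unique, and are Lipschitz in $t$ exactly when the same is true of KKT pairs. The equivalence follows from (F3).

**(ii)⇒(iii).** The parameterization $(\varphi(x,p)-\langle v,x\rangle,\ g(x,p))$ shows that $S$ has a Lipschitz single-valued localization defined near $(0,\bar p)$. For small $\gamma$, the point $\bar x$ minimizes $f_{\bar p}$ over $\bar x+\mathbb B_{2\gamma}$. Every point of $M_\gamma(0,\bar p)$ is then a local minimizer, hence stationary, hence equal to $\bar x$. Lemma 2.1(iii) now gives (iii).

**(iii)⇔(iv).** Apply (F2) to $f=\varphi+\delta_K\circ H$, where $\bar\lambda=\nabla h^*\nu$. Every element of $\mathcal H(0)$ has the form $\nabla H^*\xi$, so the injectivity of $\nabla_xH^*$ gives (4.1). Apply (F2) also to $\delta_\Theta=\delta_K\circ h$, and use
$$\nabla^2_{xx}\langle\nu,H\rangle=\nabla^2_{xx}\langle\bar\lambda,g\rangle+\nabla_xg^*\,\nabla^2\langle\nu,h\rangle\,\nabla_xg.$$
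It follows that the first components $z$ of the pairs in $\mathcal H(w)$ form the set
$$\nabla^2_{xx}L\,w+\nabla_xg^*D^*N_\Theta(\bar y,\bar\lambda)(\nabla_xg\,w).$$
Hence (4.2) with $\mu>0$ implies (5.3), and (5.3) implies (4.3). Theorem 4.2 gives the equivalence.

**(iv)⇒(ii).** Condition (iv) involves only $\varphi(\cdot,\bar p)$ and $g(\cdot,\bar p)$. By the preceding step, $\bar x$ is therefore a Lipschitzian fully stable local minimizer for every $\mathcal C^2$ parameterization. By the last assertion of Theorem 3.3, the only stationary point near $\bar x$ is $M_\gamma(0,t)$, which is Lipschitz in $t$. △

## 6 Concluding Remarks

Under (H1) and (H2), the characterizations of full stability reduce to the number $\bar\sigma$. Hölderian full stability means $\bar\sigma>0$, and Lipschitzian full stability means $\bar\sigma>0$ together with (4.1). The coderivative conditions bound $\bar\sigma$ from below because, by Lemma 3.2, it is an approximate eigenvalue whenever it is finite.

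This recovers Theorems 3.4, 3.7, 4.1, 4.4 and 5.6 of [12] under their original assumptions. The result on semidefinite programs in [12, Theorem 6.4] follows by combining Theorem 5.1 with the matrix computation in [12, Lemma 6.3], which we have not attempted to simplify.
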